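# ERGODICITY IN NONSTATIONARY MARKOV CHAINS WITH OSCILLATING TRANSITION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Weak and strong ergodicity are known to coincide for finite Markov chains whose transition probabilities come from a suitable class of nonoscillating functions. We ask which oscillations may be added. Let each transition probability be a finite sum of nonoscillating amplitudes, multiplied by continuous functions evaluated along a dense orbit of a homeomorphism of a compact metric space. We prove that the two concepts coincide for all such chains with an aperiodic limit matrix if and only if the homeomorphism is *strictly ergodic*. No rate of decay and no Diophantine condition is needed, and the steady-state distributions of the individual matrices need not converge. In particular, a factor $\cos n^\beta$ with $\beta>0$ is harmless for all such amplitudes and limit matrices exactly when $\beta$ is an integer. We also treat trigonometric entries with a periodic limit matrix, and simulated annealing with varying generation probabilities.

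---

Many nonstationary systems combine a trend with a fluctuation. A search method, for instance, may lower its temperature while it cycles through several neighborhoods. The theory of nonstationary Markov chains handles trends well, but its standard test for convergence can be defeated by the mildest fluctuation.

Let $\{P(n)\}$ be transition matrices on $\{1,\dots,N\}$, and put $P^{(m,n)}=P(m)\cdots P(n)$. The chain is *weakly ergodic* if, for every $m$, the differences between the rows of $P^{(m,n)}$ tend to zero. It is *strongly ergodic* if the rows also converge. The standard test (Isaacson and Madsen 1976) derives the second property from the first when steady-state distributions $\pi(n)$ of the matrices $P(n)$ satisfy

$$\sum_n\|\pi(n+1)-\pi(n)\|<\infty. \tag{1}$$

Anily and Federgruen (1987) verified (1) for entries taken from closed classes of nonoscillating functions, such as exponential sums with real exponents. Their Example 3 shows that one factor $\sin^2(n\pi/2)$ can destroy (1). That chain is not weakly ergodic, however, because its off-diagonal entries are summable. So the example does not tell us whether oscillation defeats the equivalence or only the test. Their Example 1, which also has trigonometric entries, does defeat the equivalence, but its limit matrix is periodic.

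This paper asks which oscillations the equivalence survives. We model the oscillation by an orbit of a dynamical system. For chains with an aperiodic limit matrix, the answer is that the system must be strictly ergodic, and that this suffices (Theorems 1 and 2). Periodic and almost periodic sequences qualify, as do $\sin n^2$ and the Thue–Morse sequence. The products then converge even without weak ergodicity, which is the multichain property raised at the end of Anily and Federgruen's paper. These conclusions persist when the entries are multiplied by arbitrary factors tending to one.

The closest earlier results are of three kinds. The first concerns annealing chains, whose entries behave like powers of one small parameter; see Hajek (1988), Chiang and Chow (1989), Tsitsiklis (1989) and Niemiro and Pokarowski (1995). Tsitsiklis lets the coefficients of these powers vary between positive constants, and accordingly obtains orders of magnitude rather than a limit distribution. Geman and Geman (1984) vary the update rule, but all their rules preserve the same Gibbs distribution. The second kind concerns fluctuation without a trend, as in Cogburn (1984) and Saloff-Coste and Zúñiga (2010). The third is the asymptotic integration of linear systems with oscillating, decreasing coefficients (Harris and Lutz 1975; Nesterov 2007; Bodine and Lutz 2015). There oscillations are removed one order at a time. In the forms known to us, this requires a summable power of the amplitudes and control of small divisors. Positivity allows us to dispense with both.

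Several of our devices are borrowed. Observing a chain at one state of each subchain is usual in metastability (Beltrán and Landim 2010). Lemma 3 uses a Bautin ideal (see Françoise and Yomdin 1997), and Lemma 4 uses a perturbed test function (Kushner 1984). Lemma 5 rests on the convexity argument behind Tanaka's formula. It plays the role that O'Cinneide's (1993) entrywise perturbation bound plays for stationary chains.

Section 1 contains definitions and examples, and Section 2 proves the characterization. Section 3 treats trigonometric entries, and Section 4 treats simulated annealing.

## 1. Preliminaries

Let $s_n$ be the state at the start of period $n$, and let $\mu_n$ be its distribution. We use the sum norm for row vectors, the maximum norm for column vectors, and the maximum absolute row sum for matrices. A sequence has *bounded variation* if its successive differences are absolutely summable. The letter $C$ without a subscript denotes a constant that may change from line to line.

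**Definition 1.** Identify real sequences that agree for large $n$. A *tame field* is a field $\mathbb F$ of such sequences, under termwise operations and containing the constants, such that

(a) every member is eventually positive, eventually negative or eventually zero; and

(b) every bounded member has bounded variation.

A tame field is closed under absolute values and finite maxima. Its bounded members converge, and the others tend to $\pm\infty$.

Anily and Federgruen call a class $F$ of $C^1$ functions on $(0,1]$ a *CAM class* if it is closed under sums, products, negation and differentiation, and its members change sign finitely often. Suppose that $F$ contains the constants and that $c_n\downarrow0$. Near zero each member of $F$ is monotone, hence either identically zero or free of zeros, and $(f/g)'$ has the sign of $f'g-fg'\in F$. The ratios $f(c_n)/g(c_n)$ therefore form a tame field. The rational functions of $c_n$ are the simplest example.

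**Definition 2.** A homeomorphism $T$ of a compact metric space $X$ is *minimal* if every forward orbit is dense. It is *strictly ergodic* if it is minimal and has only one invariant probability measure.

We write $\int\phi$ for the integral against this measure. For a strictly ergodic $T$, the averages $L^{-1}\sum_{t<L}\phi(T^tx)$ of a continuous function converge to $\int\phi$ uniformly in $x$. Every nonempty open set has positive measure, and all orbits visit it with uniformly bounded gaps (Oxtoby 1952).

**Definition 3.** Let $x_n=T^nx_0$. A chain is *modulated by $T$* if

$$P(n)_{ij}=(1+o(1))\hat P(n)_{ij},\qquad \hat P(n)=A_0(x_n)+\sum_{k=1}^K a_k(n)A_k(x_n)+E(n). \tag{2}$$

Here the $A_k$ are continuous real matrix functions on $X$, and each $A_0(x)$ is stochastic. The *amplitudes* $a_k$ belong to one tame field and tend to zero, and $\sum_n\|E(n)\|<\infty$. The *data* of the chain are $T$, the $A_k$ and the $a_k$.

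The data do not include $x_0$, the errors $E(n)$ or the factors $1+o(1)$. The entries of $A_1,\dots,A_K$ may vanish or change sign.

**Definition 4.** A modulated chain is *aperiodic* if there are disjoint sets of states $C_1,\dots,C_S$, and states $o_u\in C_u$, such that

(a) each $C_u$ is closed under every $A_0(x)$; and

(b) for some $y\in X$ and $\ell_0\ge1$, every row of $A_0(y)A_0(Ty)\cdots A_0(T^{\ell_0-1}y)$ has a positive entry in one of the columns $o_1,\dots,o_S$.

This holds whenever $A_0$ is a constant matrix whose subchains are all aperiodic. We call such a matrix aperiodic.

**Example 1.** Let $\omega/\pi$ be irrational, let $\xi_n=\sin^2\omega n$, and let $1\ge c_n\downarrow0$ with $\sum c_n^2=\infty$. Put

$$P(n)=\begin{bmatrix}1-c_n^2&c_n^2&0\\0&1-c_n\xi_n&c_n\xi_n\\c_n\xi_n&1-c_n\xi_n&0\end{bmatrix}.$$

Then $\pi(n)_1=\xi_n^2/(1+\xi_n^2)+o(1)$ accumulates at every point of $[0,1/2]$, so (1) fails. We shall see that the chain is nevertheless strongly ergodic, with

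$$\lim_n\mu_n(1)=\frac{2+\cos2\omega}{10+\cos2\omega}. \tag{3}$$

Replacing $\xi_n$ by its mean would give $1/5$. Thus the limit cannot be found by averaging the matrices.

The next example explains why (2) has no oscillating denominators.

**Example 2.** Let $\omega/\pi$ be irrational, $u_n=\sin^{-2}(\omega n-\theta)$ and $v_n=\sin^{-2}(\omega n-\theta')$. Call $n$ a $u$-record if

$$u_n>2^n\Big(\sum_{k<n}u_k+\sum_{k\le n}v_k\Big),$$

and define $v$-records symmetrically. The points $\omega n$ are distinct and dense modulo $\pi$. Hence, for each $n_0$, the pairs $(\theta,\theta')$ with a $u$-record beyond $n_0$ form a dense open set. By Baire's theorem, some pair has all $u_n,v_n$ finite and has infinitely many records of each type.

Select records $n_1<n_2<\cdots$, with record values $w_j$, and put $n_0=0$. For $n_{j-1}<n\le n_j$, let $c_n=1/(jw_j)$. Then $c_n\downarrow0$. Consider the two-state chain with $P(n)_{12}=c_nu_n$ and $P(n)_{21}=c_nv_n$, whose matrices tend to $I$. Apart from transitions of summable probability, it moves only in the periods $n_j$, with probability $1/j$, in a direction that we may select. Long alternating runs of the two directions bring all rows close to $(1,0)$ and to $(0,1)$ in turn. The chain is then weakly but not strongly ergodic.

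We shall use the matrix-forest theorem in the following form. A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums.

**Lemma 1** (see Chebotarev and Agaev 2002). *Let $Q$ be an $S\times S$ generator. Consider spanning forests with arcs directed toward the roots, each weighted by the product of its entries $Q_{uv}$. Let $\sigma_r$ be the total weight of the forests with $r$ arcs, so that $\sigma_0=1$ and $\sigma_S=0$. If $\sigma_r>0$, let $(J_r)_{uv}$ be the fraction of this weight in which $u$ has root $v$, and put $\rho_{r+1}=\sigma_{r+1}/\sigma_r$. Then $J_r$ is a stochastic matrix with trace $S-r$, it is a polynomial in $Q$, and*

$$QJ_r=\rho_{r+1}(J_{r+1}-I), \tag{4}$$

*where the right side is zero if $\sigma_{r+1}=0$. Also $J_0=I$. If $\sigma_{S-1}>0$, every row of $J_{S-1}$ is the steady-state distribution of $Q$.*

Note that $\rho_{r+1}\le\sigma_1$, since deleting an arc from a forest leaves a forest.

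## 2. Modulated Chains: Conditions for Equivalence

Until the end of the proof of Theorem 1, $T$ is strictly ergodic and $\{P(n)\}$ is an aperiodic chain modulated by $T$. We first describe the motion within the sets $C_u$, and then the flows between them.

**Lemma 2.** (a) *There are continuous probability vectors $\pi_u(x)$, supported on $C_u$, with the following property. For $i\in C_u$, the distance between row $i$ of $A_0(x)\cdots A_0(T^{t-1}x)$ and $\pi_u(T^tx)$ tends to zero as $t\to\infty$, uniformly in $x$.*

(b) *Put $\chi_u(x)=\pi_u(x)_{o_u}$. Let $D(x)$ be diagonal, with entry $1-\chi_u(x)$ at each $o_u$ and entry $1$ elsewhere. There are $\delta>0$ and $\theta<1$ such that*

$$\big\|D(x)B_0\,D(Tx)B_1\cdots D(T^{\ell-1}x)B_{\ell-1}\big\|\le C\theta^\ell \tag{5}$$

*for all $x$ and $\ell$, and all complex matrices with $\|B_t-A_0(T^tx)\|\le\delta$.*

**Proof.** The positive entries in Definition 4(b) exceed some $\beta>0$ on a neighborhood $U$ of $y$. Each visit to $U$ starts a block of $\ell_0$ matrices whose product, restricted to $C_u$, has column $o_u$ at least $\beta$. The visits have bounded gaps. Hence the rows of $A_0(T^{-t}x)\cdots A_0(T^{-1}x)$ indexed by $C_u$ merge uniformly. Their convex hulls decrease with $t$, so they have a common uniform limit $\pi_u(x)$. This proves (a), and shows that $\chi_u\ge\beta$ on $T^{\ell_0}U$.

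For $B_t=A_0(T^tx)$, the product in (5) describes a chain killed at $o_u$ with probability $\chi_u$. From any state and any $x$, it is killed within a fixed time $L$ with probability at least $\beta^2$. Products of length $L$ thus have norm at most $1-\beta^2$. For small $\delta$, the perturbed products have norm at most $1-\beta^2/2$, which gives (5). ∎

Whenever $s_n=o_u$, give period $n$ a *mark of type $u$* with probability $\chi_u(x_n)$, using an independent coin. By (5), the waiting time for a mark has a uniformly geometric tail for large $n$. Let $Z_n$ be the type of the first mark in or after period $n$, and define the row vectors

$$\nu_n(u)=\Pr\{Z_n=u\},\qquad p_n(u)=\Pr\{s_n\in C_u\}.$$

For any fixed starting time and distribution,

$$\mu_n-\sum_u\nu_n(u)\pi_u(x_n)\to0,\qquad\text{and hence}\qquad p_n-\nu_n\to0. \tag{6}$$

To see this, fix $t$ and replace $P(k)$ by $A_0(x_k)$ for $n-2t\le k\le n+t$. The error vanishes as $n\to\infty$. Up to a further error that vanishes as $t\to\infty$, the modified chain enters some $C_u$ in the first third of this interval, approaches $\pi_u$ in the second, and receives a mark of type $u$ in the last. The same comparison shows that $\Pr\{Z_m=u\mid s_m=o_u\}\to1$.

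The process $Z_n$ changes only after a mark. Thus, for $u\ne v$,

$$F_{uv}(n):=\Pr\{Z_n=u,\ Z_{n+1}=v\}=\mu_n(o_u)\,r_{uv}(n),$$

where

$$r_{uv}(n)=\sum_{\ell\ge1}\chi_u(x_n)\Big[P(n)\prod_{t=1}^{\ell-1}D(x_{n+t})P(n+t)\Big]_{o_uo_v}\chi_v(x_{n+\ell}). \tag{7}$$

**Lemma 3.** *For $u\ne v$ there are a nonnegative $q_{uv}\in\mathbb F$ tending to zero, and a continuous function $\phi$ with $\int\chi_u\phi=1$, such that*

$$r_{uv}(n)=q_{uv}(n)\big(\phi(x_n)+o(1)\big)+\text{an absolutely summable sequence}.$$

*The same $q_{uv}$ serves for all chains with the same data.*

**Proof.** Write $a=(a_1,\dots,a_K)$ and $A(z,x)=A_0(x)+\sum_kz_kA_k(x)$ for $z\in\mathbb C^K$. Let $f_\ell(z,x)$ be the $\ell$th term of (7), with $x_{n+t}$ replaced by $T^tx$ and $P(n+t)$ by $A(z,T^tx)$. It is a polynomial in $z$ with continuous coefficients. It vanishes at $z=0$, because $C_u$ is closed under $A_0$. By (5), $|f_\ell|\le C\theta^\ell$ on some polydisc $\Delta$ about the origin.

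For each $\ell$, write $f_\ell(a(n),x)$ as a finite sum $\sum_jb_{\ell j}(n)\phi_{\ell j}(x)$, with $b_{\ell j}\in\mathbb F$ and with linearly independent continuous functions $\phi_{\ell j}$. Put $b_\ell=\max_j|b_{\ell j}|$. Then $b_\ell(n)$ is comparable to $\sup_x|f_\ell(a(n),x)|$, with constants depending on $\ell$.

*We first show that finitely many terms control all the others.* The ring of germs of holomorphic functions at the origin is Noetherian, and its ideals are closed under uniform convergence on $\Delta$ (Gunning and Rossi 1965, Chapter II). Let $\mathcal J$ be the ideal generated by all the functions $f_\ell(\cdot,x)$. Finitely many of them generate it, say with $\ell\le\ell_1$. Put $b=\max_{\ell\le\ell_1}b_\ell$, which tends to zero. Let $b^+=b$ if $b$ is eventually positive, and $b^+(n)=2^{-n}$ otherwise.

The bounded holomorphic functions on $\Delta$ with germ in $\mathcal J$ form a Banach space. Each member $f$ satisfies $f(a(n))=O(b^+(n))$. Apply the uniform boundedness principle to the functionals $f\mapsto f(a(n))/b^+(n)$. This gives, for all $\ell$, all $x$ and all $n$ beyond a fixed index,

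$$|f_\ell(a(n),x)|\le C\theta^\ell b^+(n). \tag{8}$$

*Next we compare with the actual chain.* Let $\hat f_\ell(n)$ be the $\ell$th term of (7) with $\hat P$ in place of $P$. For large $n$ the matrices $\hat P(n)$ are nonnegative, so $\hat f_\ell(n)\ge0$. Changing one factor at a time and using (5), we obtain

$$e_\ell(n):=|\hat f_\ell(n)-f_\ell(a(n),x_n)|\le C\theta^\ell\sum_{t<\ell}\big(\|a(n+t)-a(n)\|+\|E(n+t)\|\big).$$

Since $a$ has bounded variation, $\sum_ne_\ell(n)\le C\ell^2\theta^\ell$. By nonnegativity, the $\ell$th term of (7) differs from $\hat f_\ell(n)$ by at most $((1+\delta_n)^\ell-1)\hat f_\ell(n)$, for some $\delta_n\to0$. Summing over $\ell$ and using (8) yields

$$r_{uv}(n)=\sum_\ell f_\ell(a(n),x_n)+o(b^+(n))+\text{an absolutely summable sequence}. \tag{9}$$

If $b$ is summable, then so is $r_{uv}$. In that case we take $q_{uv}=0$ and a constant $\phi$.

*Finally, suppose that $\sum b(n)=\infty$.* By (8), the ratios $b_{\ell j}/b$ are bounded, so they converge. Hence $f_\ell(a(n),\cdot)/b(n)$ converges uniformly to a continuous $\phi_\ell$ with $|\phi_\ell|\le C\theta^\ell$. At least one $\phi_\ell$ with $\ell\le\ell_1$ is not identically zero.

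Every $\phi_\ell$ is nonnegative. Otherwise $\phi_\ell<-\eta<0$ on a nonempty open set. Since $\hat f_\ell\ge0$, we would have $b(n)\le2e_\ell(n)/\eta$ for all large $n$ in a set with bounded gaps. As $b$ has bounded variation, this would make $b$ summable.

Thus $\phi^*=\sum_\ell\phi_\ell$ is continuous, nonnegative and not identically zero. It vanishes wherever $\chi_u$ does, so $\zeta=\int\chi_u\phi^*>0$. In view of (8) and (9), we may take $q_{uv}=\zeta b$ and $\phi=\phi^*/\zeta$. Both were constructed from the data alone. ∎

Let $Q(n)$ be the generator with off-diagonal entries $q_{uv}(n)$. We call it the *reduced generator*. Below, $\sum_k$ runs over $m\le k<n$. The symbol $o_m(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in $n\ge m$ and in the distribution of $s_m$.

**Lemma 4.** *If the real sequence $\{w_k\}$ has bounded variation and $u\ne v$, then*

$$\sum_kw_k\big(F_{uv}(k)-p_k(u)q_{uv}(k)\big)=o_m(1)\Big(1+\sum_k|w_k|\,p_k(u)q_{uv}(k)\Big).$$

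**Proof.** Write $p_k$ for $p_k(u)$, and put $y_k=w_kq_{uv}(k)$. Both $y_k$ and $|y_k|$ have bounded variation and tend to zero. Let $\mu_k'$ be the restriction of $\mu_k$ to $C_u$. In this proof, $A_0$ is also restricted to $C_u$.

Let $\psi(x)$ be the column vector on $C_u$ with entry $\phi(x)-1$ at $o_u$ and $-1$ elsewhere. By Lemma 3, it suffices to prove the stated bound for $\sum_ky_k\mu_k'\psi(x_k)$.

Put $\psi_t(x)=A_0(x)\cdots A_0(T^{t-1}x)\psi(T^tx)$. By Lemma 2(a), all entries of $\psi_t(x)$ are uniformly close to $(\chi_u\phi)(T^tx)-1$ when $t$ is large. Since $\int\chi_u\phi=1$, for each $\eta>0$ there is an $L$ with $\|L^{-1}\sum_{t<L}\psi_t(x)\|\le\eta$ for all $x$. The bounded function $g=\sum_{t<L}(1-(t+1)/L)\psi_t$ satisfies

$$\psi(x)=g(x)-A_0(x)g(Tx)+L^{-1}\sum_{t<L}\psi_t(x). \tag{10}$$

Let $\epsilon_k=\|P(k)-A_0(x_k)\|$, computed with the full matrices, so that $\epsilon_k\to0$. The mass entering $C_u$ in period $k$ is at most $p_{k+1}-p_k+\epsilon_kp_k$. Therefore

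$$\|\mu_{k+1}'-\mu_k'A_0(x_k)\|\le p_{k+1}-p_k+2\epsilon_kp_k.$$

With $G_k=\mu_k'g(x_k)$ and $H=\sup_x\|g(x)\|$, equation (10) now gives

$$|\mu_k'\psi(x_k)-G_k+G_{k+1}|\le H(p_{k+1}-p_k)+(\eta+2H\epsilon_k)p_k.$$

Summation by parts shows that $\sum_ky_k(G_k-G_{k+1})$ and $\sum_k|y_k|(p_{k+1}-p_k)$ are $o_m(1)$. The remaining terms total at most $(\eta+o_m(1))\sum_k|y_k|p_k$. Since $\eta$ is arbitrary, the lemma follows. ∎

Lemma 4 determines each flow only up to a small relative error. A small relative error in a fast flow could be much larger than an entire slow flow. The next lemma shows that this does no harm.

**Lemma 5.** *Let $\{h_k\}$ be a sequence of column vectors in $\mathbb R^S$ of bounded variation. Then*

$$\nu_nh_n-\nu_mh_m-\sum_kp_kQ(k)h_k=o_m(1)\Big(1+\sum_k\|Q(k)h_k\|\Big).$$

**Proof.** Denote the left side by $R(h)$, and put $\Lambda=\sum_k\|Q(k)h_k\|$. Define

$$V_u(h)=\sum_kp_k(u)\sum_{v\ne u}q_{uv}(k)\,|h_k(v)-h_k(u)|,\qquad V(h)=\sum_uV_u(h).$$

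We have $(\nu_{k+1}-\nu_k)h_k=\sum_{u\ne v}F_{uv}(k)(h_k(v)-h_k(u))$, while $\sum_k\nu_{k+1}(h_{k+1}-h_k)=o_m(1)$. Lemma 4 therefore gives

$$R(h)=o_m(1)(1+V(h)). \tag{11}$$

It remains to show that $V(h)\le C(1+\Lambda)$ for large $m$.

Fix $u$ and put $g_k(v)=|h_k(v)-h_k(u)|$. This sequence has bounded variation, and $V(g)\le V(h)$. At $u$,

$$(Q(k)g_k)(u)=\sum_{v\ne u}q_{uv}(k)\,|h_k(v)-h_k(u)|.$$

At every other $v$, convexity of the absolute value gives $(Q(k)g_k)(v)\ge-|(Q(k)h_k)(v)|$. Applying (11) to $g$, we find

$$V_u(h)\le\Lambda+\sum_kp_kQ(k)g_k\le\Lambda+2\sup_k\|h_k\|+o_m(1)(1+V(h)).$$

Sum over $u$. For large $m$, the coefficient of $V(h)$ on the right is below $1/2$, and the required bound follows. ∎

Let $\sigma_r(n)$, $\rho_r(n)$ and $J_r(n)$ be the quantities of Lemma 1 for $Q(n)$. For $S\ge2$, put $\gamma(n)=\sigma_{S-1}(n)/\sigma_{S-2}(n)$, with $\gamma(n)=0$ if the numerator vanishes.

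**Theorem 1.** (Main result.) *Let $\{P(n)\}$ be an aperiodic chain modulated by a strictly ergodic homeomorphism.*

(a) *For every starting time and distribution there is a probability vector $\alpha$ such that*

$$\mu_n-\sum_u\alpha_u\pi_u(x_n)\to0.$$

(b) *The chain is weakly ergodic if and only if $S=1$ or $\sum_n\gamma(n)=\infty$. In that case $\alpha$ is the limit of the steady-state distributions of $Q(n)$. Both the criterion and this limit depend only on the data.*

(c) *Suppose that the $\pi_u$ are constant, as they are when $A_0$ is constant. Then $\lim_nP^{(m,n)}$ exists for every $m$, and weak and strong ergodicity are equivalent.*

**Proof.** Each $\sigma_r$ belongs to $\mathbb F$. Let $\kappa$ be the least $r\ge0$ for which $\rho_{r+1}$ is summable. Since $\sigma_S=0$, we have $\kappa\le S-1$. For $r\le\kappa$, the matrix $J_r(n)$ is defined for large $n$ and has bounded entries in $\mathbb F$. It therefore has bounded variation and a stochastic limit $\bar J_r$.

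(a) Fix the starting time and distribution. We show by induction that

$$\nu_n\bar J_r-\nu_n\to0\qquad(0\le r\le\kappa). \tag{12}$$

This is trivial for $r=0$. Assume it for some $r<\kappa$, and put $\rho=\rho_{r+1}$ and $B=\bar J_{r+1}-I$. Then $\rho(k)\to0$, $\sum\rho(k)=\infty$, and $B$ is a generator. Apply Lemma 5 to the columns of $J_r(k)$. By (4), (6) and the induction hypothesis,

$$\nu_n-\nu_m-\sum_k\rho(k)\nu_kB=o(1)\Big(1+\sum_k\rho(k)\Big)$$

as $m\to\infty$, uniformly in $n\ge m$.

Fix $t>0$, and choose $m=m(n)\to\infty$ with $\sum_k\rho(k)\to t$. The discrete Gronwall inequality gives $\nu_n-\nu_me^{tB}\to0$. Thus $\limsup_n\|\nu_nB\|\le\|e^{tB}B\|$. For a finite generator, the right side tends to zero as $t\to\infty$. Hence $\nu_nB\to0$, which is (12) for $r+1$.

By (4), $\|Q(k)J_\kappa(k)\|$ is summable. A last application of Lemma 5 gives

$$\nu_nJ_\kappa(n)-\nu_mJ_\kappa(m)=o_m(1). \tag{13}$$

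So $\nu_nJ_\kappa(n)$ converges. By (12), $\nu_n$ converges to a vector $\alpha$ with $\alpha=\alpha\bar J_\kappa$. Now (a) follows from (6).

(b) If $\kappa=S-1$, the rows of $\bar J_\kappa$ all equal the limit of the steady-state distributions of $Q(n)$. Then $\alpha$ equals this limit for every start, and the chain is weakly ergodic. This covers the case $S=1$.

If $\kappa\le S-2$, then $\bar J_\kappa$ has trace at least $2$, so its rows are not all equal. By (13), the vector $\alpha$ of the chain started from $o_u$ in period $m$ tends to row $u$ of $\bar J_\kappa$ as $m\to\infty$. The $\pi_u$ have disjoint supports, so the chain is not weakly ergodic.

It remains to show, for $S\ge2$, that $\kappa=S-1$ exactly when $\sum\gamma(n)=\infty$. One direction holds because $\gamma=\rho_{S-1}$. For the other, let $\gamma>0$ and $r\le S-2$. Computing $QJ_{S-2}J_r$ from (4) in two ways gives

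$$\gamma\,(J_{S-1}-I)J_r=\rho_{r+1}J_{S-2}(J_{r+1}-I).$$

The left side has trace $\gamma(1-S+r)\le-\gamma$. The right side has trace at least $-2\rho_{r+1}$. Hence $\gamma\le2\rho_{r+1}$, and divergence of $\sum\gamma(n)$ forces $\kappa=S-1$. The last assertion of (b) follows from Lemma 3.

Part (c) is immediate from (a). ∎

In Example 1, take $C_1=\{1\}$ and $C_2=\{2\}$. Then $r_{12}(n)=c_n^2$ and $r_{21}(n)=c_nc_{n+1}\xi_n\xi_{n+1}$. The mean of $\xi_n\xi_{n+1}$ is $(2+\cos2\omega)/8$. This is the limit of $q_{21}/q_{12}$, and (3) follows.

Strict ergodicity cannot be weakened. In stating this we assume that the orbit of $x_0$ is dense, since points outside its closure play no role.

**Theorem 2.** *Let $T$ be a homeomorphism of a compact metric space in which $\{T^nx_0:n\in\mathbb Z\}$ is dense. The following are equivalent.*

(i) *$T$ is strictly ergodic.*

(ii) *Every weakly ergodic chain of the form* (2) *with a constant aperiodic $A_0$ is strongly ergodic.*

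(iii) *Every weakly ergodic two-state chain $P(n)=I+c_nA(x_n)$, with $A$ continuous and $c_n\downarrow0$, is strongly ergodic.*

**Proof.** Theorem 1 shows that (i) implies (ii), and (iii) is a special case of (ii). Suppose that (i) fails.

*Case 1: $T$ is minimal.* There are two ergodic measures, and a continuous $\phi:X\to[0,1]$ with different integrals against them. By minimality, the forward orbit of $x_0$ follows the orbit of a generic point of either measure arbitrarily closely for arbitrarily long times. Put $\phi_n=\phi(x_n)$. We can thus find successive disjoint intervals $W_1,W_2,\dots$, of strictly increasing lengths, such that the averages of $\phi_n$ over $W_j$ do not converge.

Let $c_n=1/|W_j|$ after the end of $W_{j-1}$ and up to the end of $W_j$. Put

$$P(n)=(1-c_n)I+c_n\begin{bmatrix}\phi_n&1-\phi_n\\\phi_n&1-\phi_n\end{bmatrix}. \tag{14}$$

This chain is weakly ergodic because $\sum c_n=\infty$. It satisfies $\mu_{n+1}(1)-\mu_n(1)=c_n(\phi_n-\mu_n(1))$. If $\mu_n(1)$ converged, summing over $W_j$ would show that the averages converge to the same limit. So (iii) fails.

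*Case 2: $T$ is not minimal.* Choose a minimal closed invariant subset $Y$ of the set of limit points of the forward orbit. Since $Y\ne X$, the orbit never meets $Y$. Its points are distinct, since otherwise $X$ would be a single periodic orbit. It stays arbitrarily close to $Y$ for arbitrarily long times. Choose successive disjoint intervals $W_j$, of length $j^3$, on which it is within $1/j$ of $Y$.

For $n\in W_j$, set $(\phi,\psi)(x_n)=(1/j,0)$ if $j$ is odd and $(0,1/j)$ if $j$ is even. Set $\phi=\psi=0$ on $Y$. These functions are continuous on a closed set, so they extend to continuous functions $X\to[0,1]$.

Let $P(n)_{12}=c_n\phi(x_n)$ and $P(n)_{21}=c_n\psi(x_n)$, where $1\ge c_n\downarrow0$ and $c_n=1/j$ on $W_j$. Whatever its state at the start of $W_j$, the chain ends that interval in state 2 (for odd $j$) or state 1 (for even $j$) with probability at least $1-e^{-j}$. Again (iii) fails. ∎

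## 3. Trigonometric Entries and Resonance

Call a chain *trigonometric* if each entry is a finite sum of terms $a(n)\cos\varphi(n)$, where the amplitudes $a$ lie in one tame field and the *phases* $\varphi$ are real polynomials. This includes all chains whose entries are exponential sums in $n$ with complex exponents. It also includes Examples 1 and 3 of Anily and Federgruen.

Let the phases be $\varphi_1,\dots,\varphi_K$, of degree at most $M$. Consider the integer combinations $\varphi$ of the polynomials $\varphi_k(\cdot+t)$, $0\le t\le M$, for which the sequence $e^{i\varphi(n)}$ is periodic. They form a finitely generated group. Let $d_0$ be the least common period of these sequences. For linear phases with slopes $\omega_k$, the number $d_0$ counts the roots of unity in the group generated by the $e^{i\omega_k}$.

**Corollary 1.** (a) *Let a trigonometric chain satisfy $P(n)\to P$, and let $d_1$ be the least common multiple of the periods of the subchains of $P$. Then $P^{(m,n)}$ converges along each residue class of $n$ modulo $d_1$. If $\gcd(d_0,d_1)=1$, weak and strong ergodicity are equivalent.*

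(b) *For every stochastic matrix $P$ and every $d_0$ with $\gcd(d_0,d_1)>1$, some trigonometric chain with this limit and this $d_0$ is weakly but not strongly ergodic.*

(c) *For a trigonometric chain with linear phases, whether or not $P(n)$ converges, each sequence $\{P^{(m,n)}\}_n$ is the sum of an almost periodic sequence and a sequence tending to zero.*

**Proof.** Let $x_n=(\varphi_k(n+t))_{k,t}$ modulo $2\pi$. Differences of order $M+1$ annihilate the phases, so $x_{n+1}=Tx_n$ for an automorphism $T$ of the torus.

A character is periodic along $\{x_n\}$ exactly when the nonconstant coefficients of its polynomial are rational multiples of $2\pi$. If a nonzero multiple of a character has this property, so does the character. The annihilator $H$ of these characters is therefore a connected subtorus. The coset $X_r=x_r+H$ depends only on $r$ modulo $d_0$.

Let $d$ be a multiple of $d_0$. By the uniform form of Weyl's theorem (Lawton 1959), every other character has averages tending to zero along $\{x_{dn+r}\}_n$, uniformly in the starting index. Hence this sequence is dense in $X_r$, and the averages of continuous functions under $T^d$ converge uniformly on $X_r$ to their Haar integrals. Since Haar measure has full support, $T^d$ is strictly ergodic on $X_r$.

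Write $P(n)=\sum_ka_k(n)A_k(x_n)$, where the $A_k$ are matrices of trigonometric polynomials, linearly independent on $\bigcup_rX_r$. The $a_k$ are bounded. Otherwise, dividing by $\max_k|a_k|$ and passing to the limit would give a linear relation among the $A_k$. So they converge, and $a_k(dn+t)-a_k(dn)$ is absolutely summable for each $t$. It follows that

$$P_r(n)=P(dn+r)\cdots P(dn+r+d-1)$$

is a chain modulated by $T^d$ on $X_r$. Its amplitudes are polynomials in the $a_k(dn)$, and its data depend only on $r$ modulo $d_0$.

(a) Take $d=d_0d_1$. Each chain $\{P_r(n)\}$ has the aperiodic limit $P^d$. By Theorem 1(c), $\mu_{dn+r}$ converges to a vector $\mu^{(r)}$ that is invariant under $P^d$. Since the powers of $P^{d_1}$ converge, this vector is invariant under $P^{d_1}$ too. Thus $\mu^{(r+d_1)}=\mu^{(r)}P^{d_1}=\mu^{(r)}$.

If the original chain is weakly ergodic, so is each $\{P_r(n)\}$. Theorem 1(b) then gives $\mu^{(r+d_0)}=\mu^{(r)}$, because the two chains have the same data. For coprime $d_0$ and $d_1$, all the limits coincide.

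(b) Some subchain of $P$ has a period with a factor $e>1$ in common with $d_0$. Choose a state $o$ in it. In each period $n$ divisible by $d_0$, send the chain to $o$ with probability $1/n$; otherwise use $P$. The probability of this restart is $(nd_0)^{-1}\sum_{0\le j<d_0}\cos(2\pi jn/d_0)$, so the chain is trigonometric. It is weakly ergodic, since these probabilities have infinite sum. If $s_1=o$, the cyclic class of $s_n$ is congruent to $n-1$ modulo $e$. So $\mu_n$ and $\mu_{n+1}$ have disjoint supports.

(c) Take $r=0$. For $d=d_0$, let $G$ be the graph of those entries of the limit function $A_0$ of $\{P_0(n)\}$ that are not identically zero on $X_0$. These entries are nonnegative, and a product of nonzero trigonometric polynomials on a connected torus is nonzero. So the corresponding graph for $d=ed_0$ is $G^e$.

Choose $e$ so that the closed classes of $G^e$ are aperiodic. Definition 4 then holds for a large $\ell_0$ and a point $y$ outside finitely many zero sets. By Theorem 1(a), $\mu_{dn}$ differs by $o(1)$ from a continuous function of $x_{dn}$. The same follows for each $\mu_{dn+t}$, $0\le t<d$. For linear phases these are almost periodic sequences, and so is the sequence obtained by interleaving them. ∎

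In Example 1 of Anily and Federgruen, $d_0=d_1=2$. Corollary 1 shows that such a resonance is the only way in which a trigonometric chain with convergent matrices can be weakly but not strongly ergodic. The restriction to polynomial phases matters, as the next result shows.

**Corollary 2.** *Let $\beta>0$. Consider the chains with an aperiodic limit matrix whose entries are polynomials in $\cos n^\beta$ with coefficients in a tame field. Weak and strong ergodicity are equivalent for all these chains if and only if $\beta$ is an integer.*

**Proof.** For integer $\beta$, apply Corollary 1(a) with $d_1=1$.

Otherwise, the vectors $\big(\binom\beta jn^{\beta-j}\big)_{0\le j<\beta}$ are equidistributed modulo $2\pi$. This follows from Weyl's criterion, since every nonzero real combination of the powers $n^{\beta-j}$ is equidistributed (Kuipers and Niederreiter 1974, Chapter 1, Theorem 3.5). For fixed $t$,

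$$(n+t)^\beta=\sum_{0\le j<\beta}\binom\beta jn^{\beta-j}t^j+o(1).$$

Hence $\phi_n=(1+\cos n^\beta)/2$ exceeds $3/4$ throughout arbitrarily long intervals, and stays below $1/4$ throughout others. The chain (14), constructed on these intervals, is weakly but not strongly ergodic. ∎

## 4. Simulated Annealing with Varying Generation Probabilities

Consider a minimization problem with objective values $f_1,\dots,f_N$. In iteration $n$, let solution $i$ generate $j\ne i$ with probability $g_{ij}(x_n)$, where the $g_{ij}$ are continuous and nonnegative, with $\sum_{j\ne i}g_{ij}\le1$. Call $j$ a neighbor of $i$ if $g_{ij}$ is not identically zero. The switch is accepted with probability $a_{ij}(c_n)$, where $c_n\downarrow0$. As usual, $a_{ij}=1$ if $f_j\le f_i$, and $a_{ij}(c)\to0$ as $c\downarrow0$ otherwise.

This model covers cyclic sweeps through a list of neighborhoods, as well as deterministic generation by a Sturmian or Thue–Morse sequence. We assume no symmetry or reversibility, so the different generation rules need not share a steady-state distribution.

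**Corollary 3.** *Let $T$ be strictly ergodic, let the acceptance functions lie in a CAM class containing the constants, and let neighbors have distinct objective values. Then, for every $c_n\downarrow0$ and every start, $s_n$ converges in distribution. Whether the method is weakly ergodic does not depend on $x_0$. If it is, it is strongly ergodic, and its limit distribution does not depend on $x_0$ either.*

**Proof.** The chain has the form (2), and $A_0(x)$ permits only improving switches. Let the $C_u$ be the individual local minima. Under $A_0$, any other solution is left with positive probability within a bounded time, by minimality. At most $N-1$ improving switches can occur in succession, so Definition 4 holds. The $\pi_u$ are point masses, and Theorem 1 applies. ∎

Our construction of the reduced generator relies on the Noetherian property, and it gives no bound on the number $\ell_1$ of terms in (7) that must be inspected. Such a bound for trigonometric chains would turn Theorem 1(b) into an explicit test. We leave this question open.
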